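\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{cor}[thm]{COROLLARY}
\newtheorem{lemma}[thm]{LEMMA}
\newtheorem{proposition}[thm]{PROPOSITION}
\theoremstyle{definition}
\newtheorem{definition}[thm]{DEFINITION}
\newtheorem{example}[thm]{EXAMPLE}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lt}{\mathbb{L}^2}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scal}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

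\begin{document}
\title{Distance to the Reachable Set for Piecewise Linear Switched Systems:\\ A Formula Without Penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear systems driven by a marked point process, Goreac described the approximately reachable targets as the zeros of the value $V$ of a degenerate backward linear-quadratic problem, and computed penalized approximations of $V$. We compute $V$ itself, as well as the $\Lt$-distance from a target to the reachable set. We assume a standard Borel mark space, a bounded jump intensity and bounded predictable coefficients. No bound on the number of jumps, time regularity or rank condition is needed. The value is the expectation of a time integral plus a countable sum of atoms. Both terms are explicit functions of the maximal solution of a constrained Riccati equation and of a field that is linear in the target. Atoms occur only where the rank of the Riccati solution jumps upwards from the right. This gives a necessary and sufficient condition for approximate reachability of a given target. In a planar example with polynomial coefficients, a single atom carries the whole value, so the penalization cannot be removed under the integral sign.
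\end{abstract}

\noindent\textbf{\textit{AMS MSC:}} 93B05, 93E20, 49N10, 60G55\\
\textbf{\textit{Keywords:}} Reachability; Switched system; Singular linear-quadratic control; Constrained Riccati equation; Marked point process

\section{Introduction}

A piecewise linear switched system couples a mode, which jumps at random times, with a state $X\in\R^n$ governed by
\[
dX_t=(A_tX_t+B_tu_t)\,dt+\int_EC_t(\theta)X_{t-}\,\tilde q(dt,d\theta),\qquad 0\le t\le T.
\]
Here $\tilde q$ is the compensated jump measure of the mode, and the coefficients may depend on its whole past. A random target $\xi$ is \emph{approximately reachable} if it lies in the $\Lt$-closure of the set of terminal states obtained by varying $X_0$ and $u$. Our aim is to decide this property for a given $\xi$ and, when it fails, to say by how much.

Much of the controllability literature treats all targets at once, or the target $0$. For Brownian noise and constant coefficients, invariance criteria were obtained in \cite{BQT}, and a full algebraic classification is given in \cite{LW}. Switched systems are studied in \cite{GM,GGR}. Individual targets are the subject of Goreac's paper \cite{G}. There, a correction $Z$ is added to the noise coefficient so as to hit $\xi$ exactly, and $V(T,\xi)$ is the infimum over $u$ of the squared norm of $Z$. The target is approximately reachable exactly when $V(T,\xi)=0$. Since $u$ carries no cost, this linear-quadratic (LQ) problem is degenerate. The main theorem of \cite{G} therefore concerns the value $V^N$ obtained by adding $N^{-1}\|u\|^2$ to the cost. It expresses $V^N$ as a time integral, for a bounded number of jumps and provided that a backward stochastic Riccati equation is solvable. Solvability is proved for countably many modes and coefficients that do not depend on past jump times. The value $V$ is described only as $\inf_NV^N$.

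Nondegenerate problems are now well understood. Backward LQ control, introduced in \cite{LZ}, was solved for random coefficients and Brownian noise in \cite{SW}. Riccati equations with Poisson jumps are solved in \cite{ZDM} and, under uniform convexity, in \cite{DWXZ}. For degenerate deterministic problems, the description of the value by a maximal solution of a matrix inequality is classical \cite{CA}. For random coefficients, the closest results that we know of are the Riccati representation with a compensating measure of Zhang, Yang and Meng \cite{ZYM}, and the minimal supersolutions of \cite{AKPP} for a terminal subspace constraint.

In degenerate problems, the cost accumulates according to a measure that need not have a density. We compute this measure for the reachability problem. For a bounded intensity and bounded predictable coefficients, we prove that
\begin{equation}\label{intro}
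V(T,\xi)=\E\int_0^T\min_{x:\,G_tx=g_t}\int_E\big|\eta^\oplus_t(\theta)-(I+C_t(\theta))x\big|^2_{G^\oplus_t(\theta)}\nu_t(d\theta)\,dt+\E\sum_{0\le t<T}(\rho_{t+}-\rho_t).
\end{equation}
Here $G$ is the maximal solution of a constrained Riccati equation and does not depend on $\xi$. The vector $g=G\eta$ is linear in $\xi$; for bounded $\xi$ it is the unique solution of a constrained linear equation. We write $\rho=\scal{G\eta,\eta}$, $\nu$ is the jump kernel, and $\oplus$ marks post-jump values. A formula of the same form gives the squared distance to the reachable set.

Two features of \eqref{intro} are absent at every finite $N$: the minimum over $x$, and the sum. The sum accounts for dual trajectories that leave $0$ at one precise instant and cannot be approximated by trajectories that leave later. It can carry the whole value, even for polynomial coefficients. On the other hand, no singular continuous part appears, however rough the coefficients are. To our knowledge, formula \eqref{intro} and the reachability criterion that follows from it are new.

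Several ingredients are borrowed. The LQ formulation and the penalized equations are those of \cite{G}. Penalizing the dual state constraint goes back to \cite{BQT,GM}, and the reduction to ordinary equations indexed by histories comes from \cite{CFJ}. The description of $G$ as a maximal solution with an increasing term is a counterpart of \cite{CA,Peng,ZYM}, and we do not claim the idea. Splitting a monotone family of subspaces into continuous and discrete parts is familiar from the representation theory of Gaussian processes \cite{Hida}.

Section \ref{S2} describes the model. Section \ref{S3} presents the dual problem and an example. The main result, Theorem \ref{main}, is stated in Section \ref{S4}. It rests on a deterministic theorem on the motion between two jumps, given in Section \ref{S5}. Section \ref{S6} concludes, and Section \ref{S7} contains the proofs.

\section{Preliminaries}\label{S2}

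\subsection{Histories and Notations}

Fix $T>0$, a standard Borel space $E$ and an initial mode $\gamma_0\in E$. A \emph{history} is a finite sequence $e=(t_0,\gamma_0,\dots,t_k,\gamma_k)$ with $0=t_0<\dots<t_k\le T$ and $\gamma_i\in E$. We put $t_e=t_k$. For $t>t_e$, the history $e\oplus(t,\theta)$ is obtained by appending $(t,\theta)$. A \emph{node} is a pair $(e,t)$ with $t_e\le t\le T$. The set of nodes is $\mathcal D$, and the root is $o=(e_0,0)$, where $e_0=(0,\gamma_0)$. A \emph{field} is a Borel function on $\mathcal D$. The post-jump value of a field $f$ is
\[
f^\oplus(e,t,\theta)=f(e\oplus(t,\theta),t).
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The jump kernel $\nu(e,t,d\theta)$ is a Borel kernel from $\mathcal D$ to $E$ with bounded mass $\lambda=\nu(\cdot,E)$. The coefficients $A(e,t)\in\R^{n\times n}$, $B(e,t)\in\R^{n\times d}$ and $C(e,t,\theta)\in\R^{n\times n}$ are bounded and Borel.
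\end{assumption}

Let $\pi(t)=\pi(e,t)=\exp(-\int_{t_e}^t\lambda(e,r)\,dr)$. Under $\Pb^{e,s}$, the history at time $s$ is $e$. The next jump has law $\pi(s)^{-1}\pi(t)\nu(e,t,d\theta)\,dt$ on $(s,T]\times E$, and there is none with probability $\pi(T)/\pi(s)$. After a jump $(t,\theta)$, the process restarts from $(e\oplus(t,\theta),t)$. Since $\lambda$ is bounded, the number of jumps is almost surely finite. The history at time $t$ is denoted by $e_t$, and $\Pb=\Pb^o$.

We use the natural filtration. Predictable processes are then Borel functions of $(e_{t-},t)$, and we write $A_t=A(e_{t-},t)$ and so on. The jump measure $q$ has compensator $\hat q=\nu(e_{t-},t,d\theta)\,dt$, and $\tilde q=q-\hat q$. Every square-integrable martingale is a constant plus an integral with respect to $\tilde q$ \cite[Chapter VIII]{Bremaud}. By the usual Picard iteration, linear backward stochastic differential equations (BSDEs) with bounded coefficients and square-integrable data are therefore uniquely solvable. For a standard Borel mode space, the model of \cite{G} is a special case, in which $\nu=0$ after a fixed number of jumps.

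We use the following conventions.
\begin{itemize}
\item $M^*$ is the transpose, $M^\dagger$ is the Moore--Penrose inverse, $|x|_M^2=\scal{Mx,x}$, and $D=I+C$. Symmetric matrices are ordered as quadratic forms.
\item A dot is a derivative in $t$ at fixed $e$, and $\int\cdots\nu$ stands for $\int_E\cdots\nu(e,t,d\theta)$.
\item Controls are predictable, with finite norms $\|u\|^2=\E\int|u|^2dt$ and $\|Z\|^2=\E\iint|Z|^2\hat q$.
\item A \emph{target} is a Borel function $\xi=\xi(e_T)\in\R^n$ with $\E|\xi|^2<\infty$. We choose a version for which $m(e,s)=\E^{e,s}|\xi|^2$ is finite at every node.
\end{itemize}
To obtain such a version, set $\xi=0$ on the $\Pb$-null set of paths passing through a history with $m(e,t_e)=\infty$, and note that $m(e,s)\le m(e,t_e)/\pi(s)$.

\subsection{Controlled Systems. Value Functions}

Let $X=X^{x,u,Z}$ solve
\begin{equation}\label{state}
dX_t=(A_tX_t+B_tu_t)\,dt+\int_E\big(C_t(\theta)X_{t-}+Z_t(\theta)\big)\tilde q(dt,d\theta),\qquad X_0=x\in\R^n.
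\end{equation}
The reachable set $\mathcal R$ consists of the variables $X_T^{x,u,0}$. For $\beta\in[0,1]$ and $N\in\{1,2,\dots,\infty\}$, put
\begin{equation}\label{value}
V^N_\beta(\xi)=\inf_{x,u,Z}\Big\{\frac{\E|X_T^{x,u,Z}-\xi|^2}{1-\beta}+\frac{\|Z\|^2}{\beta}+\frac{\|u\|^2}{N}\Big\}.
\end{equation}
A term with zero denominator is $0$ if its numerator vanishes and $+\infty$ otherwise. The superscript $N=\infty$ is omitted. Two cases matter most:
\begin{itemize}
\item $V_1^N(\xi)$ and $V_1(\xi)$ are the functions $V^N(T,\xi)$ and $V(T,\xi)$ of \cite{G};
\item $V_0(\xi)$ is the squared $\Lt$-distance from $\xi$ to $\mathcal R$.
\end{itemize}
From now on, $\beta\in[0,1]$ is fixed.

\section{Basic Results and an Example}\label{S3}

\subsection{Dual Approach}

A \emph{dual trajectory} from the node $(e,s)$ is a solution, under $\Pb^{e,s}$, of
\begin{equation}\label{dual}
dY_t=-A_t^*Y_t\,dt-\int_EC_t^*(\theta)\cZ_t(\theta)\,\hat q(dt,d\theta)+\int_E\cZ_t(\theta)\,\tilde q(dt,d\theta),\qquad Y_s=y,
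\end{equation}
where $\|\cZ\|<\infty$. Its energy, its gain and the optimal gain are
\begin{gather*}
\cE^N=(1-\beta)\E^{e,s}|Y_T|^2+\beta\|\cZ\|^2+N\,\E^{e,s}\!\int_s^T|B_t^*Y_t|^2dt,\\
J^N(e,s,y;\cZ)=2\E^{e,s}\scal{Y_T,\xi}-\cE^N,\qquad W^N(e,s,y)=\sup_\cZ J^N(e,s,y;\cZ).
\end{gather*}
We set $\infty\cdot0=0$. Thus, for $N=\infty$, finite energy means that $B^*Y=0$ almost everywhere. Let $K^N(e,s)$ be the space of initial values of trajectories of finite energy. It equals $\R^n$ when $N<\infty$.

\begin{proposition}\label{basic}
\begin{enumerate}
\item At every node, $W^N=-\infty$ outside $K^N$, and
\[
W^N(y)=\cV^N+2\scal{\eta^N,y}-\scal{\sigma^Ny,y},\qquad y\in K^N.
\]
Here $\cV^N\ge0$, $\eta^N\in K^N$, and $\sigma^N$ is a nonnegative symmetric operator on $K^N$. The trajectory $Y^y$ of least energy from $y\in K^N$ is unique and does not depend on $\xi$. Its energy is $\scal{\sigma^Ny,y}$, and $\scal{\eta^N,y}=\E^{e,s}\scal{Y^y_T,\xi}$.
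\item Define $G^N=(\beta I+\sigma^N)^{-1}$ on $K^N$ and $G^N=0$ on $(K^N)^\perp$, and set
\[
H^N=I-\beta G^N\ge0,\qquad g^N=G^N\eta^N,\qquad \rho^N=|\eta^N|^2_{G^N}.
\]
There is a constant $c_0$, depending only on $T$ and the bounds in Assumption \ref{ass}, such that
\begin{equation}\label{bounds}
0\le G^N\le c_0I,\qquad \cV^N+\rho^N\le c_0m,\qquad |g^N|^2\le c_0^2m.
\end{equation}
\item The functions $W^N,G^N,\eta^N,\cV^N$ are Borel. As $N\to\infty$, at every node, $W^N\downarrow W$ and $(G^N,g^N,\rho^N,\cV^N)\to(G,g,\rho,\cV)$.
\item $V^N_\beta(\xi)=\cV^N(o)$ for every $N\le\infty$. Moreover, $\xi$ is approximately reachable if and only if $V_\beta(\xi)=0$.
\end{enumerate}
\end{proposition}

\subsection{Obstructions Attached to Single Instants}

For finite $N$, the field $\cV^N$ will turn out to be absolutely continuous in time. Its limit can be a pure jump function.

\begin{example}\label{ex}
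Take $n=2$, $d=1$, $C=0$ and $E=\{0,1\}$. The mode starts at $0$, jumps to $1$ at an exponential time $T_1$ of rate $1$, and stays there. Let $\varphi\in C^\infty([0,T])$ have a nowhere dense zero set $F$ containing $0$, with $\dot\varphi=0$ on $F$. Set
\[
A=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\quad B=\begin{pmatrix}\varphi(t)\\-\dot\varphi(t)\end{pmatrix}\ \text{ in mode }0,\qquad A=0,\quad B=\begin{pmatrix}0\\1\end{pmatrix}\ \text{ in mode }1.
\]
Consider a dual trajectory with $B^*Y=0$. Let $y(t)$ be its position before the jump, and $p(t)$ its position after a jump at time $t$. It is constant in mode $1$, so $p_2=0$ a.e. Equation \eqref{dual} and the constraint become
\[
\dot y_1=-p_1,\qquad \dot y_2=y_1,\qquad \varphi y_1=\dot\varphi y_2.
\]
Hence $y=k_i(\dot\varphi,\varphi)^*$, with $k_i$ constant, on each component $O_i$ of $[0,T]\setminus F$. By continuity $y$ vanishes at the endpoints of the $O_i$ that lie in $F$. These are dense in $F$, so $y=0$ on $F$ and $p=0$ a.e.\ on $F$.

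Conversely, $y=(\dot\varphi,\varphi)^*\one_{O_i}$ defines a trajectory from $0$ with finite energy $\cE_i>0$ and terminal value
\[
\chi_i=\begin{pmatrix}-\ddot\varphi(T_1)\\0\end{pmatrix}\one_{T_1\in O_i}+\begin{pmatrix}\dot\varphi(T)\\\varphi(T)\end{pmatrix}\one_{T_1>T}\one_{T\in O_i}.
\]
The $\chi_i$ have disjoint supports, and so do the corresponding controls $\cZ$. Starting from $y(s)=0$ forces $k_i=0$ if $s\in O_i$. Writing $\tau_i=\inf O_i$ and maximizing over the other $k_i$, we get
\begin{equation}\label{exvalue}
\exp(-s)\,\cV(e_0,s)=\sum_{i:\ \tau_i\ge s}\frac{(\E\scal{\chi_i,\xi})^2}{\cE_i}.
\end{equation}
\end{example}

\section{The Value of a Target}\label{S4}

For $N\le\infty$, define the field
\begin{equation}\label{h}
h^N=\min_{x:\ G^Nx=g^N}\ \int\big|\eta^{N\oplus}-Dx\big|^2_{G^{N\oplus}}\,\nu .
\end{equation}
The minimum runs over $\eta^N+(K^N)^\perp$, which is a single point when $N<\infty$. For a symmetric field $P$, with $H=I-\beta P$, put
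\begin{equation}\label{F}
\cF(P)=PAH+H^*A^*P+\int\big[(I+CH)^*P^\oplus(I+CH)-P-PCH-H^*C^*P\big]\nu.
\end{equation}
For a vector field $p$, put
\[
\cL_P(p)=HA^*p-\beta PAp+\int\big[(I+CH)^*(p^\oplus-\beta P^\oplus Cp)-p+\beta PCp-HC^*p\big]\nu.
\]
We write backward equations history by history, as in \cite{CFJ,G}. Evaluating a field $f$ along $(e_t,t)$ gives the corresponding stochastic equation, with martingale integrand $f^\oplus-f$.

\subsection{The Penalized Problem}

We first need the penalized formulas under Assumption \ref{ass} alone.

\begin{proposition}\label{pen}
Let $N<\infty$, and drop the superscript $N$ on fields.
\begin{enumerate}
\item With $\zeta=G^\oplus(\eta^\oplus-D\eta)$, the fields $\sigma$ and $\eta$ are absolutely continuous in $t$ and satisfy
\begin{align}
\dot\sigma&=A\sigma+\sigma A^*-NBB^*+\int\big[(D\sigma-\sigma^\oplus)^*G^\oplus(D\sigma-\sigma^\oplus)+\sigma-\sigma^\oplus\big]\nu,&\sigma(e,T)&=(1-\beta)I,\label{sigmaN}\\
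\dot\eta&=A\eta-\int\big[C\eta+(\beta I+\sigma D^*)\zeta\big]\nu,&\eta(e,T)&=\xi(e).\label{etaN}
\end{align}
Moreover, $G$ is the only bounded symmetric field, absolutely continuous in $t$, such that
\begin{equation}\label{GN}
\dot G+\cF(G)=NGBB^*G,\qquad G(e,T)=I.
\end{equation}
\item $V^N_\beta(\xi)=\E\int_0^Th(e_t,t)\,dt$.
\item The control $u=NB^*Y_-$ is optimal, where $Y$ solves \eqref{dual} with $Y_0=0$ and $\cZ=G^\oplus(D\sigma-\sigma^\oplus)Y_-+\zeta$.
\end{enumerate}
\end{proposition}

For $\beta=1$, these are the equations and the value formula of \cite{G} with zero terminal condition for the Riccati equation, up to the signs of $\eta$, $\zeta$ and $Y$.

\subsection{Riccati Approach Without Penalization}

\begin{definition}
A \emph{solution of the constrained Riccati equation} is a bounded symmetric field $P$ such that, for every history $e$,
\begin{equation}\label{R}
P(e,T)=I,\qquad PB=0\ \text{ for a.e. }t,\qquad \kappa_P(e,t):=P(e,t)+\int_{t_e}^t\cF(P)\,dr\ \text{ is nondecreasing in }t.
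\end{equation}
A \emph{solution of the constrained linear equation} is a bounded vector field $p$ for which there is a bounded scalar field $\vartheta$ such that, for every $e$,
\begin{equation}\label{L}
p(e,T)=\xi(e),\qquad B^*p=0\ \text{ for a.e. }t,\qquad \begin{pmatrix}\kappa_G&\mu\\\mu^*&\vartheta\end{pmatrix}\text{ is nondecreasing in }t,
\end{equation}
where $\mu(e,t)=p(e,t)+\int_{t_e}^t\cL_G(p)\,dr$.

A time $\tau\in[t_e,T)$ is an \emph{opening time} of $e$ if $\rank G(e,t)>\rank G(e,\tau)$ for all $t>\tau$ close enough to $\tau$.
\end{definition}

The last condition in \eqref{L} says that the correction $\mu$ can move only when, and in the directions in which, $\kappa_G$ increases. Opening times depend neither on $\xi$ nor on $\beta$, since the range of $G$ is $K$.

\begin{thm}\label{main}
Let Assumption \ref{ass} hold, let $\beta\in[0,1]$, and let $\xi$ be a square-integrable target.
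\begin{enumerate}
\item The field $G$ is the largest solution of \eqref{R}.
\item If $\xi$ is bounded, $g$ is the unique solution of \eqref{L}. In general, $g$ is the pointwise limit of the solutions for $\xi\one_{|\xi|\le k}$ as $k\to\infty$. In all cases $\eta=G^\dagger g$.
\item At every node with $t<T$, the right jump $j(e,t)=\rho(e,t+)-\rho(e,t)$ exists and is nonnegative. At every node,
\begin{equation}\label{formula}
\cV(e,s)=\E^{e,s}\Big[\int_s^Th(e_t,t)\,dt+\sum_{s\le t<T}j(e_t,t)\Big].
\end{equation}
At the root, the left-hand side is $V_\beta(\xi)$.
\item Each history has at most countably many opening times, and $j(e,\cdot)$ vanishes at all other times. At an opening time $\tau$, $j(e,\tau)$ is a sum of squares of at most $n-\rank G(e,\tau)$ linear functionals of $\xi$.
\item For every $e$, the measures $h^N(e,t)\,dt$ converge weakly on $[t_e,T]$ to $h(e,t)\,dt+\sum_\tau j(e,\tau)\delta_\tau$.
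\end{enumerate}
\end{thm}

\begin{cor}\label{criterion}
\begin{enumerate}
\item A target $\xi$ is approximately reachable if and only if both of the following hold.
\begin{itemize}
\item[(i)] For $\Pb\otimes dt$-almost every $(\omega,t)$, the linear system
\[
Gx=g,\qquad G^\oplus(\theta)(I+C(\theta))x=g^\oplus(\theta)\quad\text{for $\nu$-a.e. }\theta,
\]
written at the node $(e_t,t)$, has a solution $x\in\R^n$.
\item[(ii)] Almost surely, $t\mapsto\scal{G^\dagger g,g}(e_t,t)$ is right-continuous on $[0,T)$.
\end{itemize}
\item With $\beta=0$, for every prescribed initial state $x$,
\[
\inf_u\E|X_T^{x,u,0}-\xi|^2=V_0(\xi)+|x-\eta(o)|^2_{G(o)}.
\]
\end{enumerate}
\end{cor}

Neither of the conditions (i) and (ii) can be dropped.

\begin{example}
If $A=B=C=0$, then $G=I$ and $\eta(e,t)=\E^{e,t}\xi$. Condition (ii) always holds, and the integral in \eqref{formula} gives the variance of $\xi$.

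In Example \ref{ex}, the opposite happens. Comparing \eqref{exvalue} with \eqref{formula} shows that $h=0$ a.e.\ for every target, so (i) always holds. Take $\varphi(t)=t^2$, $\beta=1$ and the deterministic target $\xi=(0,1)^*$. Then
\[
V(T,\xi)=j(o)=\frac{T^4\exp(-2T)}{\int_0^T\exp(-t)\,\big(4(1+t)^2+t^4\big)\,dt}>0.
\]
By assertion 5, the integrand $h^N(e_0,\cdot)$ of \cite{G} tends to $0$ in $\mathbb L^1([\varepsilon,T])$ for every $\varepsilon>0$. Passing to the limit under the integral sign would therefore wrongly declare $\xi$ approximately reachable.

If $F$ is a Cantor set, the target $\sum_i2^{-i}\chi_i/(\E|\chi_i|^2)^{1/2}$ produces infinitely many atoms, although the coefficients are smooth in time.
\end{example}

The atoms disappear in two familiar situations.

\begin{proposition}\label{noatoms}
There are no opening times if $n=1$. There are none either if $E$ is finite and $\nu,A,B,C$ depend on $(e,t)$ only through the current mode. In both cases, (i) alone characterizes approximate reachability.
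\end{proposition}

\section{Structure of the Problem Between Two Jumps}\label{S5}

\subsection{A Deterministic Problem With a State Constraint}

Let $\nu_t$ be a Borel kernel of bounded mass from $[s_0,T]$ to $E$. Write $\scal{\cdot,\cdot}_t$ and $\|\cdot\|_t$ for the product and norm of $\Lt(\nu_t;\R^n)$, and put $\mathbb H=\Lt(\nu_t(d\theta)dt;\R^n)$. The data are:
\begin{itemize}
\item bounded Borel matrix functions $a$, $c$ and $\bar B$, with $c$ symmetric and nonnegative;
\item operators $b_tv=\int\mathsf b(t,\theta)v(\theta)\,\nu_t(d\theta)$, with $\mathsf b$ a bounded Borel matrix function;
\item $f\in\mathbb L^1([s_0,T];\R^n)$, $\phi\in\mathbb H$ and $\bar\xi\in\R^n$.
\end{itemize}
An \emph{arc} on $[s,T]$ is a pair $\psi=(y,v)$, with $v$ square integrable and $y$ absolutely continuous, such that
\[
\dot y=ay+bv,\qquad \bar B^*y=0\quad\text{a.e. on }[s,T].
\]
Define
\[
\cQ_s(\psi)=\int_s^T\big(\scal{cy,y}+\|v\|_t^2\big)dt+(1-\beta)|y(T)|^2,\qquad
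L_s(\psi)=\int_s^T\big(\scal{f,y}+\scal{\phi,v}_t\big)dt+\scal{\bar\xi,y(T)}.
\]
The bilinear form of $\cQ_s$ is written $\cQ_s(\cdot,\cdot)$.

The arcs on $[s,T]$ with $y(s)=0$ form a Hilbert space $\cN_s$ for $\cQ_s$. Extension by zero gives isometric inclusions $\cN_t\subset\cN_s$ for $s\le t$. An arc on $[s,T]$ is \emph{minimal} if it is $\cQ_s$-orthogonal to $\cN_s$. Its restriction to any $[t,T]$ is then minimal too.

Let $\bar K_s$ be the space of initial values of arcs on $[s,T]$. By orthogonal projection, each $x\in\bar K_s$ is the initial value of exactly one minimal arc $\psi^{s,x}$, which is linear in $x$. Define a symmetric operator $\bar\sigma_s$ on $\bar K_s$, a vector $\bar\eta_s\in\bar K_s$ and a number $\ell(s)$ by
\[
\scal{\bar\sigma_sx,x}=\cQ_s(\psi^{s,x}),\qquad\scal{\bar\eta_s,x}=L_s(\psi^{s,x}),\qquad \ell(s)=\max_{\cN_s}\,(2L_s-\cQ_s).
\]
Orthogonality gives
\begin{equation}\label{detquad}
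\max_{\psi:\ y(s)=x}(2L_s-\cQ_s)(\psi)=\ell(s)+2\scal{\bar\eta_s,x}-\scal{\bar\sigma_sx,x},\qquad x\in\bar K_s.
\end{equation}
Finally, set
\[
\bar h(t)=\min_{x\in\bar\eta_t+\bar K_t^\perp}\|\phi+b^*x\|_t^2,\qquad
\bar\rho(t)=\sup_{x\in\bar K_t}\big\{2\scal{\bar\eta_t,x}-\scal{(\beta I+\bar\sigma_t)x,x}\big\}.
\]
Opening times are defined as before, with $\dim\bar K_t$ in place of $\rank G$.

\begin{thm}\label{det}
Assume that $\beta I+\bar\sigma_t\ge c_0^{-1}I$ on $\bar K_t$ for all $t$, for some $c_0>0$.
\begin{enumerate}
\item The function $\ell$ is nonincreasing and, with $\bar\jmath(\tau)=\ell(\tau)-\ell(\tau+)$,
\[
\ell(s)=\int_s^T\bar h(t)\,dt+\sum_{s\le\tau<T}\bar\jmath(\tau).
\]
\item $\bar\jmath(\tau)=\bar\rho(\tau+)-\bar\rho(\tau)$ for all $\tau<T$.
\item There are at most countably many opening times, and $\bar\jmath$ vanishes at all other times. Moreover, $\bar\jmath(\tau)=\sum_iL_\tau(\psi_i)^2$ for at most $n-\dim\bar K_\tau$ arcs $\psi_i$ that do not depend on $(f,\phi,\bar\xi)$.
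\end{enumerate}
\end{thm}

The spaces $\bar K_t$ need not be continuous, and their dimension can change infinitely often. The key point of the proof is that time can still be covered by countably many sets, on each of which $\bar K_t$ is spanned by an absolutely continuous frame.

\subsection{Reduction to the Deterministic Problem}

Fix a history $e$ and $N\le\infty$, and drop the superscript $N$ on fields. Take $s_0=t_e$, $\nu_t=\nu(e,t,\cdot)$ and
\begin{equation}\label{data}
\begin{gathered}
a=-A^*-\frac\lambda2I+\int D^*H^\oplus\nu,\qquad \mathsf b=-D^*(G^\oplus)^{1/2},\qquad c=\beta\int H^\oplus\nu,\\
f=\beta\sqrt\pi\int g^\oplus\nu,\qquad\phi=\sqrt\pi\,(G^\oplus)^{1/2}\eta^\oplus,\qquad\bar\xi=\sqrt{\pi(T)}\,\xi(e).
\end{gathered}
\end{equation}
If $N=\infty$, take $\bar B=B$. If $N<\infty$, take $\bar B=0$ and add $NBB^*$ to $c$. These data have the required bounds and integrability, by \eqref{bounds} and the identity
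\begin{equation}\label{m}
\pi(s)m(e,s)=\int_s^T\pi\int m^\oplus\nu\,dt+\pi(T)|\xi(e)|^2.
\end{equation}

\begin{proposition}\label{red}
For these data, $\bar K_s=K(e,s)$, $\bar\sigma_s=\sigma(e,s)$, $\bar\eta_s=\sqrt{\pi(s)}\,\eta(e,s)$, and
\begin{equation}\label{renewal}
\pi(s)\cV(e,s)=\ell(s)+\int_s^T\pi\int\cV^\oplus\nu\,dt.
\end{equation}
Consequently $\bar h=\pi h$, $\bar\rho=\pi\rho$, and the hypothesis of Theorem \ref{det} holds.
\end{proposition}

\section{Conclusion and Perspectives}\label{S6}

Under Assumption \ref{ass}, a target can fail to be approximately reachable for exactly two reasons. The states that it requires before and after a jump may be incompatible, which is measured by $h$. It may also violate one of finitely many linear conditions attached to an opening time, which is measured by $j$. The controls of Proposition \ref{pen} form a minimizing sequence for \eqref{value} with $N=\infty$, but we obtain no rate of convergence.

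The proof uses the deterministic motion between consecutive jumps. It does not cover Brownian noise or infinite jump activity, and we do not claim that a singular continuous part is absent in those settings.

\section{Proofs of Results}\label{S7}

\subsection{The Dual Problem}

\begin{lemma}\label{mono}
Let $F_N$ be a nonincreasing sequence of continuous concave functions on a Hilbert space, with $F_1(z)\to-\infty$ as $\|z\|\to\infty$. Then $\sup F_N\downarrow\sup\inf_NF_N$.
\end{lemma}

\begin{proof}
Only the inequality $\lim\sup_zF_N(z)\le\sup_z\inf_NF_N(z)$ needs proof. Let $r$ be a real number smaller than the left-hand side. The sets $\{F_N\ge r\}$ are nonempty, nested, closed, convex and bounded. By weak compactness they have a common point, at which $\inf_NF_N\ge r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{basic}]
Fix a node. It\^o's formula gives
\[
\frac d{dt}\E^{e,s}|Y_t|^2=\E^{e,s}\Big[-2\scal{AY,Y}+\int\big(|\cZ|^2-2\scal{CY,\cZ}\big)\nu\Big].
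\]
Use $2|\scal{CY,\cZ}|\le\frac12|\cZ|^2+2|CY|^2$ and Gronwall's inequality, from above and from below. The quantities $\E^{e,s}|Y_T|^2$ and $|y|^2+\|\cZ\|^2$ are then within a factor $c_0\ge1$ of each other. Hence
\begin{equation}\label{coercive}
c_0\big(\beta|y|^2+\cE^N\big)\ge\max\big\{\E^{e,s}|Y_T|^2,\ |y|^2+\|\cZ\|^2\big\}.
\end{equation}

1. The pairs $(y,\cZ)$ of finite energy form a closed subspace on which $\cE^N$ is a continuous quadratic form. By \eqref{coercive}, this form is coercive on the part where $y=0$. So each $y\in K^N$ has a unique trajectory of least energy. It is linear in $y$ and $\cE^N$-orthogonal to the finite-energy trajectories from $0$. Writing any finite-energy trajectory from $y$ as $Y^y$ plus a trajectory from $0$ proves the assertion.

2. By \eqref{coercive}, $\beta I+\sigma^N\ge c_0^{-1}I$ on $K^N$. Thus $0\le G^N\le c_0I$, and $H^N\ge0$ because $\sigma^N\ge0$. For $x\in\R^n$,
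\begin{equation}\label{conj}
\sup_{y,\cZ}\big\{J^N(y;\cZ)-\beta|y|^2+2\scal{x,y}\big\}=\cV^N+\rho^N+2\scal{g^N,x}+\scal{G^Nx,x}.
\end{equation}
For $x=0$, \eqref{coercive} bounds the left-hand side by $\sup_r(2r\sqrt m-r^2/c_0)=c_0m$. Also $|g^N|^2\le c_0\rho^N$. This proves \eqref{bounds}.

3. Let $(\cZ^k)_{k\ge1}$ enumerate the $\mathbb Q^n$-valued simple functions over a countable algebra generating the Borel sets of $\mathcal D\times E$. They are dense in $\Lt$ of every finite measure on this space. For $N<\infty$ the gain is continuous in $\cZ$, so
\begin{equation}\label{countable}
W^N(e,s,y)=\sup_kJ^N(e,s,y;\cZ^k).
\end{equation}
Each term is Borel, since $\Pb^{e,s}$ is a kernel and \eqref{dual} is solved path by path. Thus $W^N$ and its coefficients are Borel.

Lemma \ref{mono} applies to $J^N(y;\cdot)$ and gives $W^N\downarrow W$, in particular $\cV^N\downarrow\cV$. It also applies to \eqref{conj} for each $x$, so the coefficients of that polynomial converge. The limits are Borel, and so is $\eta=G^\dagger g$.

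4. At the root, It\^o's formula gives
\begin{equation}\label{duality}
\E\scal{Y_T,X_T}=\scal{Y_0,x}+\E\int_0^T\scal{B^*Y,u}\,dt+\E\iint\scal{\cZ,Z}\,\hat q.
\end{equation}
Let $N<\infty$ and $Y_0=0$. Write $\xi=(\xi-X_T)+X_T$, use \eqref{duality}, and apply Young's inequality to the three resulting products. This shows that $J^N(o,0;\cZ)$ is at most the cost in \eqref{value}. Hence $\cV^N(o)\le V^N_\beta(\xi)$.

Now let $\cZ$ maximize $J^N(o,0;\cdot)$. For every trajectory $(Y',\cZ')$ from $0$,
\[
\E\scal{Y_T',\xi-(1-\beta)Y_T}=N\,\E\int_0^T\scal{B^*Y',B^*Y}\,dt+\beta\,\E\iint\scal{\cZ',\cZ}\,\hat q.
\]
Put $u=NB^*Y_-$ and solve \eqref{state} as a BSDE with $X_T=\xi-(1-\beta)Y_T$. Comparison with \eqref{duality} gives $Z=\beta\cZ$. The cost of $(X_0,u,Z)$ is therefore the energy of $Y$, which equals $\cV^N(o)$. This proves equality, and also the optimality of $u$. Taking the infimum over $N$ gives the case $N=\infty$.

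Finally, $\cV(o)=0$ means that $\E\scal{Y_T,\xi}=0$ whenever $Y_0=0$ and $B^*Y=0$. This condition does not depend on $\beta$. For $\beta=0$ it says that the distance from $\xi$ to $\mathcal R$ is zero.
\end{proof}

\subsection{The Deterministic Problem}

\begin{proof}[Proof of Theorem \ref{det}]
\underline{Step 0.} (Projections)
Let $\psi^\circ=(y^\circ,v^\circ)\in\cN_{s_0}$ represent $L_{s_0}$:
\begin{equation}\label{riesz}
\cQ_{s_0}(\psi^\circ,\psi)=L_{s_0}(\psi),\qquad\psi\in\cN_{s_0}.
\end{equation}
Then $\ell(t)$ is the squared norm of the projection of $\psi^\circ$ on $\cN_t$, and also the value of $L_t$ at this projection. So $\ell$ is nonincreasing and $\ell(T)=0$. It is left-continuous because $\cN_t=\bigcap_{r<t}\cN_r$.

The projection is $\psi^\circ|_{[t,T]}-\psi^{t,y^\circ(t)}$. Indeed, this arc lies in $\cN_t$ and has the same products with $\cN_t$ as $\psi^\circ$. Therefore
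\begin{equation}\label{ell}
\ell(t)=L_t(\psi^\circ)-\scal{\bar\eta_t,y^\circ(t)}.
\end{equation}

\noindent\underline{Step 1.} (Countably many frames)
Fix $r<T$ and let $k=\dim\bar K_r$. Take the minimal arcs issued from a basis of $\bar K_r$ as the columns of $(\Phi,\Psi)$. Thus $\dot\Phi=a\Phi+b\Psi$, and the range of $\Phi(t)$ lies in $\bar K_t$ for all $t\ge r$. By continuity, $\Phi$ has rank $k$ on some interval $[r,r']$ with $r'>r$. Hence $\dim\bar K_t\ge k$ on this interval. On the set
\[
I_r=\{t\in[r,r'):\ \dim\bar K_t=k\},
\]
the range of $\Phi(t)$ equals $\bar K_t$. The case $k=0$ is included, with empty matrices.

Any union of intervals of the form $[r,r')$ is the union of countably many of them; this is the Lindel\"of property of the lower limit topology. It follows that the sets $\{t<T:\dim\bar K_t\ge k\}$ are Borel, and so is each $I_r$. Applying the same property to the points of each given dimension shows that countably many sets $I_r$ cover $[s_0,T)$.

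\noindent\underline{Step 2.} (The function $\ell$ on $I_r$)
For $z\in\R^k$, write $\psi_z=(\Phi z,\Psi z)$. Define absolutely continuous functions $\mathsf l,\mathsf q,S$ on $[r,T]$ by
\[
\scal{\mathsf l(t),z}=L_t(\psi_z),\qquad\scal{\mathsf q(t),z}=\cQ_t(\psi^\circ,\psi_z),\qquad\scal{S(t)z',z}=\cQ_t(\psi_{z'},\psi_z).
\]
The function $\alpha=\Phi^\dagger y^\circ$ is absolutely continuous on $[r,r']$. For $t\in I_r$,
\begin{equation}\label{chart}
y^\circ(t)=\Phi(t)\alpha(t),\qquad\mathsf l(t)=\Phi(t)^*\bar\eta_t,\qquad\mathsf q(t)=S(t)\alpha(t).
\end{equation}
The first identity holds because $y^\circ(t)\in\bar K_t$. The other two hold because $\psi_z$ is minimal on $[t,T]$ and $(\psi^\circ-\psi_{\alpha(t)})|_{[t,T]}\in\cN_t$. By \eqref{ell}, $\ell$ coincides on $I_r$ with the absolutely continuous function
\[
\ell_r(t)=L_t(\psi^\circ)-\scal{\mathsf l(t),\alpha(t)},\qquad t\in[r,r'].
\]

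The derivative of $y^\circ-\Phi\alpha$ vanishes a.e.\ on $I_r$, since the function vanishes there. With $w=v^\circ-\Psi\alpha$, this reads
\begin{equation}\label{tangent}
bw=\Phi\dot\alpha\in\bar K_t\quad\text{a.e. on }I_r.
\end{equation}
Since $\scal{\dot{\mathsf l},z}=-\scal{f,\Phi z}-\scal{\phi,\Psi z}_t$, we obtain
\begin{equation}\label{derivative}
-\dot\ell_r=\scal{\phi,w}_t+\scal{\bar\eta,\Phi\dot\alpha}=\scal{\phi+b^*\bar\eta,w}_t\quad\text{a.e. on }I_r.
\end{equation}

\noindent\underline{Step 3.} (Identification of the density)
Let $\Pi_t$ be the orthogonal projection of $\Lt(\nu_t;\R^n)$ on $\{v:b_tv\in\bar K_t\}$. Its kernel is $b_t^*\bar K_t^\perp$, so
\[
\bar h(t)=\|\Pi_t(\phi+b^*\bar\eta)\|_t^2.
\]
On $I_r$ we have $\Pi=I-b^*P(Pbb^*P)^\dagger Pb$ with $P=I-\Phi\Phi^\dagger$. Thus $\Pi$ preserves joint measurability in $(t,\theta)$.

Take any $\tilde w\in\mathbb H$ and set
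\[
w_1=\one_{I_r}\Pi\tilde w,\qquad\alpha_1(t)=\int_{[r,t]\cap I_r}\Phi^\dagger bw_1\,dt',\qquad\psi_1=(\Phi\alpha_1,\ \Psi\alpha_1+w_1).
\]
Since $\Phi\dot\alpha_1=bw_1$ and $\bar B^*\Phi=0$ a.e., $\psi_1$ is an arc in $\cN_r$. Integration by parts on $[r,T]$, with $\alpha_1(r)=0$, gives
\[
L_r(\psi_1)=\int_r^T\big(-\scal{\dot{\mathsf l},\alpha_1}+\scal{\phi,w_1}_t\big)dt+\scal{\mathsf l(T),\alpha_1(T)}=\int_{I_r}\scal{\phi+b^*(\Phi^\dagger)^*\mathsf l,\ w_1}_t\,dt.
\]
The same computation gives
\[
\cQ_r(\psi^\circ,\psi_1)=\int_{I_r}\scal{v^\circ+b^*(\Phi^\dagger)^*\mathsf q,\ w_1}_t\,dt,\qquad
\cQ_r(\psi_z,\psi_1)=\int_{I_r}\scal{\Psi z+b^*(\Phi^\dagger)^*Sz,\ w_1}_t\,dt.
\]
The last quantity is zero by minimality. As $\tilde w$ is arbitrary, a.e.\ on $I_r$ we have
\[
\Pi\,b^*(\Phi^\dagger)^*Sz=-\Pi\Psi z.
\]
This holds for $z$ in a basis, hence for all $z$ at once. Next, $L_r(\psi_1)=\cQ_r(\psi^\circ,\psi_1)$ by \eqref{riesz}. By \eqref{chart}, $(\Phi^\dagger)^*\mathsf l=\bar\eta$ and $\mathsf q=S\alpha$ on $I_r$. Hence, a.e.\ on $I_r$,
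\[
\Pi(\phi+b^*\bar\eta)=\Pi\big(v^\circ+b^*(\Phi^\dagger)^*S\alpha\big)=\Pi(v^\circ-\Psi\alpha)=w,
\]
where the last equality uses \eqref{tangent}. Now \eqref{derivative} gives $-\dot\ell_r=\bar h$ a.e.\ on $I_r$.

The functions $\ell$ and $\ell_r$ are differentiable a.e.\ and agree on $I_r$, so their derivatives agree a.e.\ on $I_r$. By Step 1, $-\dot\ell=\bar h$ a.e.\ on $[s_0,T]$.

\noindent\underline{Step 4.} (No singular continuous part)
Let $\mathfrak m$ be the measure with $\mathfrak m([s,T])=\ell(s)$. It is the image of Lebesgue measure on $(0,\ell(s_0)]$ under $x\mapsto\max\{t:\ell(t)\ge x\}$. If $x$ is sent to a continuity point $t$ of $\ell$, then $x=\ell(t)$.

Let $O\subset[s_0,T)$ be a Borel set of Lebesgue measure zero that contains no discontinuity of $\ell$. Its preimage lies in $\ell(O)$, which is a countable union of sets $\ell_r(O\cap I_r)$. Absolutely continuous functions map null sets to null sets, so $\mathfrak m(O)=0$. Thus $\mathfrak m$ is the sum of its atoms and of $-\dot\ell\,dt$. This proves assertion 1.

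\noindent\underline{Step 5.} (Size of the atoms)
By \eqref{detquad},
\[
\Xi(s):=\ell(s)+\bar\rho(s)=\max_{\psi\text{ arc on }[s,T]}\big\{2L_s(\psi)-\cQ_s(\psi)-\beta|y(s)|^2\big\}.
\]
Assertion 2 amounts to the right-continuity of $\Xi$. Restricting a maximizer for $\Xi(\tau)$ to $[s,T]$ gives $\liminf_{s\downarrow\tau}\Xi(s)\ge\Xi(\tau)$.

Conversely, let $s_i\downarrow\tau$ realize the upper limit, and let $(y_i,v_i)$ be maximizers for $\Xi(s_i)$. Uniformly in $s$, arcs satisfy
\[
\cQ_s(\psi)+\beta|y(s)|^2\ge\tfrac12\big(c_0^{-1}|y(s)|^2+\|v\|_{\mathbb H}^2\big),\qquad|L_s(\psi)|\le\mathrm{const}\,\big(|y(s)|+\|v\|_{\mathbb H}\big).
\]
Since $\Xi\ge0$, the sequences $y_i(s_i)$ and $v_i$ are bounded. Extend $(y_i,v_i)$ to $[\tau,s_i]$ by $v_i=0$ and $\dot y_i=ay_i$, ignoring the constraint there. Replacing $s_i$ by $\tau$ changes the maximized expression by $o(1)$.

Along a subsequence, $v_i\to v$ weakly and $y_i\to y$ uniformly. The limit satisfies the constraint a.e.\ on $[\tau,T]$, so it is an arc. Weak lower semicontinuity of $\cQ_\tau$ gives $\lim\Xi(s_i)\le\Xi(\tau)$.

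\noindent\underline{Step 6.} (Location and rank of the atoms)
If $\tau$ is not an opening time, Step 1 shows that it is a limit from the right of points of $I_\tau$. Then $\ell(\tau+)=\ell_\tau(\tau)=\ell(\tau)$.

An opening time with $\dim\bar K_\tau=k$ is the left endpoint of an open interval containing no point of dimension $k$. For fixed $k$ these intervals are disjoint, so there are at most countably many opening times.

Let $\mathcal M$ be the space of arcs on $[\tau,T]$ that are orthogonal to $\cN_t$ for all $t>\tau$. By Step 0, $\bar\jmath(\tau)=\sum_iL_\tau(\psi_i)^2$, where $(\psi_i)$ is an orthonormal basis of $\mathcal M\cap\cN_\tau$. The space $\mathcal M$ contains the direct sum of $\mathcal M\cap\cN_\tau$ and $\{\psi^{\tau,x}:x\in\bar K_\tau\}$. It remains to show that $\dim\mathcal M\le n$.

An element of $\mathcal M$ is minimal on $[t,T]$ for each $t>\tau$. If $y(t)=0$, it therefore vanishes on $[t,T]$. So the kernels of the maps $\psi\mapsto y(t)$ decrease as $t\downarrow\tau$, and their intersection is zero. On any finite-dimensional subspace of $\mathcal M$, one of these maps into $\R^n$ must then be injective. This completes the proof.
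\end{proof}

\begin{proof}[Proof of Proposition \ref{red}]
Fix $(e,s)$ and an initial value $x$. Before the next jump, a control is a function $z(t,\theta)$ in $\mathbb H$, and the trajectory solves
\[
\dot y=-A^*y-\int D^*z\,\nu,\qquad y(s)=x.
\]
Its position after a jump is $y+z$. Put
\[
F^N(z)=\int_s^T\pi\Big\{\int\big[W^{N\oplus}(y+z)-\beta|z|^2\big]\nu-N|B^*y|^2\Big\}dt+\pi(T)\big(2\scal{\xi(e),y(T)}-(1-\beta)|y(T)|^2\big).
\]

\noindent\underline{Step 1.} (Change of control)
We drop the superscript on fields. The value $F^N(z)$ is $-\infty$ unless $y+z\in K^\oplus$ a.e. In that case there is a unique $K^\oplus$-valued $v$ such that
\begin{equation}\label{change}
y+z=\beta G^\oplus y+(G^\oplus)^{1/2}v,\qquad\text{that is,}\qquad z=-H^\oplus y+(G^\oplus)^{1/2}v.
\end{equation}
Using $\beta I+\sigma^\oplus=(G^\oplus)^\dagger$ on $K^\oplus$ and expanding, we get
\[
W^\oplus(y+z)-\beta|z|^2=\cV^\oplus+2\beta\scal{g^\oplus,y}+2\scal{(G^\oplus)^{1/2}\eta^\oplus,v}-|v|^2-\beta\scal{H^\oplus y,y}.
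\]
So $F^N(z)$ is finite exactly when, in addition, $v\in\mathbb H$ and $\bar B^*y=0$ a.e. In that case $\psi=\sqrt\pi\,(y,v)$ is an arc for the data \eqref{data}, and
\[
F^N(z)=\int_s^T\pi\int\cV^\oplus\nu\,dt+2L_s(\psi)-\cQ_s(\psi).
\]
Conversely, every arc from $\sqrt{\pi(s)}\,x$ with a $K^\oplus$-valued control comes from some $z\in\mathbb H$ through \eqref{change}. Projecting an arbitrary control on $K^\oplus$ changes neither the state nor $L_s$, and does not increase $\cQ_s$. Hence
\begin{equation}\label{supF}
\sup_zF^N(z)=\int_s^T\pi\int\cV^\oplus\nu\,dt+\sup\big\{(2L_s-\cQ_s)(\psi):\ \psi\text{ starts at }\sqrt{\pi(s)}\,x\big\}.
\end{equation}

For $N<\infty$, the field $\sigma^N$ is bounded, as one sees by taking $\cZ=0$. By \eqref{bounds} and \eqref{m}, $F^N$ is then a continuous concave function on $\mathbb H$. It tends to $-\infty$ at infinity, because $\|z\|_{\mathbb H}\le\mathrm{const}\,(1+\|v\|_{\mathbb H})$.

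\noindent\underline{Step 2.} (Dynamic programming)
We claim that
\begin{equation}\label{bellman}
\pi(s)W^N(e,s,x)=\sup_zF^N(z).
\end{equation}
First let $N<\infty$, and condition on the first jump. This shows that $\pi(s)J^N(e,s,x;\cZ)$ is given by the expression for $F^N(z)$, with $z=\cZ(e,\cdot,\cdot)$ and with $W^{N\oplus}(y+z)$ replaced by
\begin{equation}\label{continuation}
J^N\big(e\oplus(t,\theta),t,\,y(t)+z(t,\theta);\,\cZ\big).
\end{equation}
This gives the inequality $\le$ in \eqref{bellman}.

For the converse, fix a bounded $z$ and an integer $k$. After a first jump $(t,\theta)$, use the first of $\cZ^1,\dots,\cZ^k$ that maximizes \eqref{continuation} among them. This defines a bounded Borel control. Let $k\to\infty$. By \eqref{countable} and monotone convergence, $\pi(s)W^N(e,s,x)\ge F^N(z)$. Bounded functions are dense in $\mathbb H$, so \eqref{bellman} follows.

As $N\to\infty$, $F^N\downarrow F^\infty$ by monotone convergence. Lemma \ref{mono} and Proposition \ref{basic} give \eqref{bellman} for $N=\infty$.

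Finally, combine \eqref{bellman}, \eqref{supF} and \eqref{detquad}, and identify the domains and the coefficients in $x$. This gives the stated relations. The last claims follow from $b^*x=-(G^\oplus)^{1/2}Dx$ and \eqref{bounds}.
\end{proof}

\subsection{The Value Formula}

\begin{proof}[Proof of Theorem \ref{main}, assertions 3--5]
Apply Theorem \ref{det} to the data \eqref{data}, for any $N\le\infty$. For finite $N$ there is no opening time, and we set $j^N=0$. For $N=\infty$, the continuity of $\pi$ shows that $j$ exists and that $\pi j=\bar\jmath\ge0$. The arcs and $\cQ$ do not depend on $\xi$, while $L$ is linear in $\xi$. This proves assertion 4. For every $N$, \eqref{renewal} becomes
\begin{equation}\label{onestep}
\pi(s)\cV^N(e,s)-\int_s^T\pi\int\cV^{N\oplus}\nu\,dt=\int_s^T\pi h^N\,dt+\sum_{s\le\tau<T}\pi(\tau)j^N(e,\tau).
\end{equation}

The field $h^N$ is Borel, since the minimum in \eqref{h} is an infimum over the points $\eta^N+(I-G^N(G^N)^\dagger)x$ with $x\in\mathbb Q^n$. By \eqref{onestep}, $\sum_\tau j(e,\tau)\delta_\tau$ is then a Borel kernel in $e$. So the sums below are measurable.

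Let $S_1<S_2<\cdots$ be the jump times after $s$, with $S_k=\infty$ if there are fewer than $k$ jumps. Since $\Pb^{e,s}(S_1>t)=\pi(t)/\pi(s)$, identity \eqref{onestep} is the case $k=1$ of
\[
\cV^N(e,s)=\E^{e,s}\Big[\int_s^{S_k\wedge T}h^N(e_t,t)\,dt+\sum_{s\le t<S_k\wedge T}j^N(e_t,t)+\one_{S_k\le T}\,\cV^N(e_{S_k},S_k)\Big].
\]
The general case follows by induction. By \eqref{bounds}, the expectation of the last term is at most $c_0\E^{e,s}[\one_{S_k\le T}|\xi|^2]$, which tends to $0$. Monotone convergence gives \eqref{formula}, together with its analogue for finite $N$.

By dominated convergence, the left-hand side of \eqref{onestep} converges as $N\to\infty$ to its value at $N=\infty$, for every $s\in[t_e,T]$. So the mass that $\pi h^Ndt$ gives to each interval $[s,T]$ converges to the mass given by $\pi h\,dt+\sum_\tau\pi j\,\delta_\tau$. This implies weak convergence. Dividing by the positive continuous function $\pi$ proves assertion 5.
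\end{proof}

\subsection{The Backward Equations}

In the next lemma the dimension is arbitrary, and $\cF$ is defined by \eqref{F} with $H=I-\boldsymbol\beta P$, where $\boldsymbol\beta$ is any fixed symmetric matrix.

\begin{lemma}\label{comparison}
Let $N<\infty$ and $\cF^N(P)=\cF(P)-NPBB^*P$. Let $P$ and $\tilde P$ be bounded symmetric fields. Suppose that, for every $e$, the function $P+\int_{t_e}^t\cF^N(P)\,dr$ is constant in $t$, the function $\tilde P+\int_{t_e}^t\cF^N(\tilde P)\,dr$ is nondecreasing, and $\tilde P(e,T)\le P(e,T)$. Then $\tilde P\le P$.
\end{lemma}

\begin{proof}
With $P^\oplus$ frozen, $\cF^N$ has the form $R_0+PR_1+R_1^*P+PR_2P$, where the $R_i$ are bounded and $R_2$ is symmetric. Put $\Delta=P-\tilde P$, $\alpha=R_1+\frac12R_2(P+\tilde P)$ and $\tilde M=I+C(I-\boldsymbol\beta\tilde P)$. Then
\[
\cF^N(P)-\cF^N(\tilde P)=\Delta\alpha+\alpha^*\Delta+\int\tilde M^*\Delta^\oplus\tilde M\,\nu.
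\]
Fix $(e,s)$ and let $\dot U=\alpha U$, $U(s)=I$. The function $\Delta(e,\cdot)$ has bounded variation, and the product rule gives
\[
\Delta(e,s)\ge U(T)^*\Delta(e,T)U(T)+\int_s^TU^*\Big(\int\tilde M^*\Delta^\oplus\tilde M\,\nu\Big)U\,dt.
\]
Let $\varepsilon(s)$ be the least $\varepsilon\ge0$ such that $\Delta\ge-\varepsilon I$ at all nodes with time at least $s$. This function is bounded and nonincreasing. The last inequality gives $\varepsilon(s)\le\mathrm{const}\int_s^T\varepsilon(t)\,dt$. By Gronwall's inequality, $\varepsilon=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pen}]
For finite $N$, the problem \eqref{data} has no state constraint. The classical Riccati equation
\[
-\dot{\bar\sigma}=a^*\bar\sigma+\bar\sigma a+c-\bar\sigma bb^*\bar\sigma,\qquad\bar\sigma_T=(1-\beta)I,
\]
has bounded coefficients with $c\ge0$ and $bb^*\ge0$. It therefore has a global nonnegative solution \cite[Chapter 6]{YZ}. Completion of squares identifies this solution with the coefficient in \eqref{detquad}. It also gives
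\[
-\dot{\bar\eta}=a^*\bar\eta+f-\bar\sigma b(\phi+b^*\bar\eta),\qquad\bar\eta_T=\bar\xi,
\]
and shows that the unique maximizer satisfies $v=\phi+b^*(\bar\eta-\bar\sigma y)$.

Insert \eqref{data}, and use Proposition \ref{red} and $H^\oplus=\sigma^\oplus G^\oplus$. This gives \eqref{sigmaN} and \eqref{etaN}. Through \eqref{change}, the optimal feedback becomes $z=G^\oplus(D\sigma-\sigma^\oplus)y+\zeta$.

Since $\sigma G=H$, we also have
\[
\dot G=-G\dot\sigma G=Ga^*H+HaG+GcG-Hbb^*H.
\]
Substitute $H^\oplus=I-\beta G^\oplus$. The terms containing $G^\oplus$ add up to $-\int M^*G^\oplus M\,\nu$, where
\[
M=DH+\beta G=I+CH.
\]
The other terms add up to $NGBB^*G-GAH-HA^*G+\int(G+GCH+HC^*G)\nu$. This is \eqref{GN}. Uniqueness follows from Lemma \ref{comparison}.

Assertion 2 was obtained in the proof of \eqref{formula}.

For assertion 3, let $\cZ$ maximize $J^N(o,0;\cdot)$. Equality must hold in the conditioning argument for \eqref{bellman}. So the part of $\cZ$ before the first jump maximizes $F^N$, and $\cZ$ is optimal from almost every post-jump node. By induction on the number of jumps, $\cZ$ has the stated feedback form. The optimality of $u=NB^*Y_-$ was shown in the proof of Proposition \ref{basic}.
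\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, assertions 1 and 2]
\underline{Step 1.} (The Riccati equation)
By \eqref{GN}, $\kappa_{G^N}$ has derivative $NG^NBB^*G^N\ge0$. By \eqref{bounds}, it is bounded uniformly in $N$, and it converges pointwise to $\kappa_G$. Thus $\kappa_G$ is nondecreasing. Moreover $\int_{t_e}^TG^NBB^*G^Ndt=O(1/N)$, so $GB=0$ for a.e.\ $t$. Hence $G$ solves \eqref{R}.

Any solution $P$ of \eqref{R} satisfies $\cF^N(P)=\cF(P)$ for a.e.\ $t$. Lemma \ref{comparison} gives $P\le G^N$ for all $N$, and so $P\le G$.

\noindent\underline{Step 2.} (Existence for the linear equation)
Let $\xi$ be bounded and $N<\infty$, and drop the superscript for a moment. We have
\[
H\eta=\eta-\beta g,\qquad M\eta=D\eta-\beta Cg,\qquad G(\beta I+\sigma D^*)=M^*.
\]
Differentiate $g=G\eta$ and $\rho=\scal{G\eta,\eta}$, using \eqref{etaN}, \eqref{GN} and these identities. We get
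\[
\dot g+\cL_G(g)=NGBB^*g,\qquad\dot\rho+R=N|B^*g|^2+h,
\]
where
\[
R=-2\beta\scal{g,Ag}+\int\big[\rho^\oplus-\rho-2\beta\scal{g^\oplus-g,Cg}+\beta^2|Cg|^2_{G^\oplus}\big]\nu.
\]
Restore the superscript, and set $\mu^N=g^N+\int_{t_e}^t\cL_{G^N}(g^N)\,dr$ and $\vartheta^N=\rho^N+\int_{t_e}^tR^Ndr$. Then
\[
\frac d{dt}\begin{pmatrix}\kappa_{G^N}&\mu^N\\(\mu^N)^*&\vartheta^N\end{pmatrix}=N\begin{pmatrix}G^N\\(g^N)^*\end{pmatrix}BB^*\begin{pmatrix}G^N&g^N\end{pmatrix}+\begin{pmatrix}0&0\\0&h^N\end{pmatrix}\ge0.
\]
By Proposition \ref{basic}, the fields $G^N,g^N,\rho^N$ are uniformly bounded and converge pointwise. The same then holds for $\mu^N$ and $\vartheta^N$, and monotonicity passes to the limit. Also $g(e,T)=\xi(e)$ and $B^*g=B^*G\eta=0$ a.e. So $g$ solves \eqref{L}.

\noindent\underline{Step 3.} (Uniqueness)
Given that $\kappa_G$ is nondecreasing, the monotonicity in \eqref{L} means that increments over any interval satisfy
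\[
\Delta\vartheta\ge0,\qquad\scal{\Delta\mu,x}^2\le\Delta\vartheta\,\scal{\Delta\kappa_G\,x,x}\quad\text{for all }x.
\]
Hence the difference $p$ of two solutions solves \eqref{L} with $\xi=0$ and $\vartheta=2(\vartheta_1+\vartheta_2)$.

Work in dimension $n+1$. Extend $A$, $B$ and $C$ by zeros, take $\boldsymbol\beta=\diag(\beta I,0)$, and consider
\[
\tilde P=\begin{pmatrix}G&p\\p^*&\tilde\rho\end{pmatrix}.
\]
Block multiplication gives
\[
\cF(\tilde P)=\begin{pmatrix}\cF(G)&\cL_G(p)\\\cL_G(p)^*&\int(\tilde\rho^\oplus-\tilde\rho)\nu+\tilde R\end{pmatrix},
\]
where $\tilde R$ is a bounded field that does not involve $\tilde\rho$. By Picard iteration, there is a bounded field $\tilde\rho$ with
\[
\tilde\rho(e,t)=\vartheta(e,t)-\vartheta(e,T)+\int_t^T\Big(\int(\tilde\rho^\oplus-\tilde\rho)\nu+\tilde R\Big)dr.
\]
With this choice, $\tilde P+\int_{t_e}^t\cF(\tilde P)\,dr$ has the same increments as the matrix in \eqref{L}. Furthermore $\tilde PB=0$ a.e.\ and $\tilde P(e,T)=\diag(I,0)$.

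The field $\diag(G^N,0)$ solves the extended equation $\dot P+\cF^N(P)=0$ with the same terminal value. Lemma \ref{comparison} gives $\tilde P\le\diag(G^N,0)$. Letting $N\to\infty$, we obtain
\[
\begin{pmatrix}0&p\\p^*&\tilde\rho\end{pmatrix}\le0,
\]
which forces $p=0$.

Finally, $g$ is linear in $\xi$. By \eqref{bounds}, truncating $\xi$ at level $k$ changes $g(e,t)$ by at most $c_0(\E^{e,t}[|\xi|^2\one_{|\xi|>k}])^{1/2}$, which tends to $0$.
\end{proof}

\subsection{The Reachability Criterion}

\begin{proof}[Proof of Corollary \ref{criterion}]
1. By Proposition \ref{basic} and \eqref{formula}, $\xi$ is approximately reachable if and only if both nonnegative terms in \eqref{formula} vanish at the root. The minimum in \eqref{h} is attained, since it is a distance to a finite-dimensional affine subspace whenever it is finite. So $h=0$ is equivalent to the solvability of the system in (i). The history $e_t$ is constant on a right neighbourhood of every $t<T$, and $\rho=\scal{G^\dagger g,g}$. So the sum vanishes almost surely exactly when (ii) holds.

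2. Solving \eqref{dual} as a BSDE shows that every square-integrable variable is the terminal value of a dual trajectory. By \eqref{duality}, the orthogonal complement of the set of all $X_T^{0,u,0}$ is $\{Y_T:B^*Y=0\}$. The required infimum is the squared norm of the projection of $\xi-X_T^{x,0,0}$ on this complement. By \eqref{duality} again, it equals
\[
\sup_{B^*Y=0}\big\{2\E\scal{Y_T,\xi}-2\scal{Y_0,x}-\E|Y_T|^2\big\}.
\]
Formula \eqref{conj}, with $\beta=0$, $N=\infty$ and $-x$ in place of $x$, concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{noatoms}]
Let $n=1$ and suppose that $\tau$ is an opening time of $e$. Then $K(e,\tau)=\{0\}$, while $G(e,\cdot)>0$ on some interval $(\tau,r]$. By \eqref{R}, $B=0$ a.e.\ on this interval. An arc with $y(r)\ne0$ can then be extended backwards to $\tau$ with $v=0$. It has $y(\tau)\neq0$, which contradicts Proposition \ref{red}.

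In the second case, we use an invariance recursion of the type found in \cite{GM,GGR}. Put $K_0(\gamma)=\ker B^*(\gamma)$. Let $K_{i+1}(\gamma)$ consist of those $y\in K_i(\gamma)$ for which there are vectors $p(\theta)\in K_i(\theta)$ with
\[
A^*(\gamma)y+\int_E D^*(\gamma,\theta)(p(\theta)-y)\,\nu(\gamma,d\theta)\in K_i(\gamma).
\]
Since $E$ is finite, these decreasing families of subspaces stabilize at a family $K_*$.

We show by induction that $K(e,s)\subset K_i(\gamma)$ for all nodes with $s<T$ and current mode $\gamma$. For $i=0$, this follows from the continuity of $y$ before the next jump. Assume it for $i$, and take an arc with $K^\oplus$-valued control. The associated trajectory has $y\in K_i(\gamma)$, $\dot y\in K_i(\gamma)$ and $y+z(\theta)\in K_i(\theta)$ almost everywhere. So $y(t)\in K_{i+1}(\gamma)$ for a.e.\ $t$, and for $t=s$ by continuity.

Conversely, on $K_*$ one can choose $p$ linearly in $y$. The resulting feedback keeps $Y$ in the space $K_*$ of the current mode, and so $B^*Y=0$. Thus $K(e,s)=K_*(\gamma)$ for all $s<T$, and there is no opening time.
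\end{proof}

\end{document}
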